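# A counting proof of superlinear integrality gaps for the minimum majority problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the minimum majority problem is a matrix $A\in\{-1,1\}^{m\times n}$, and the goal is a nonnegative integer vector $\mathbf x$ of least sum with $A\mathbf x\ge\mathbf 1$. Long showed that the level-$r$ Lovász-Schrijver and Sherali-Adams relaxations can have value at most $k$ when the optimum is $\Omega((k/(r+1))^2\log m)$.

We give a short, self-contained proof. The instances are built from a Hadamard matrix, the fractional solution is given by a formula, and the integer lower bound follows from the pigeonhole principle. One lemma then handles both hierarchies. The constants are explicit and do not depend on $r$.

## 1 Introduction

In the minimum majority problem, the columns of $A\in\{-1,1\}^{m\times n}$ are voters, and we seek a smallest multiset of voters that has a strict majority of $1$'s in every row. A solution of size $O(\mathrm{opt}^2\log m)$ can be computed in $\mathrm{poly}(m,n,\mathrm{opt})$ time [6].

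Long [9] proved that rounding the linear programming relaxation cannot beat this guarantee. His main result is that this remains true after any constant number of rounds of semidefinite Lovász-Schrijver (LS) [10] or Sherali-Adams (SA) [13] tightening. His instances are biased random matrices. Hoeffding's inequality provides the fractional solution. The heart of his argument is an anti-concentration bound for weighted sums of biased signs, which rules out small integer solutions. LS is then treated with a protection lemma of Goemans and Tunçel [4], and SA with a second protection lemma.

Here we reprove all three gap theorems of [9] (Theorems 2, 5 and 11 there) at full strength. The proof has no random matrix and no anti-concentration step, and it relies on none of the cited results. It occupies Sections 3–5. Section 6 is a supplement, showing that one more coin flip removes the loss of $(r+1)^2$ from the gap.

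**Other Related Work.** Lower bounds of a similar form are known for sparse near-optimal strategies in games [7], for approximate Carathéodory theorems [11], and for margin maximization [5]. The first two use random matrices. The third uses Spencer's discrepancy theorem, and already features the refined expression $k^2\log(m/k^2)$ of our Theorem 1.

The closest work in method is that of Alon, Gonen, Hazan and Moran [1]. They use the fact that a Hadamard matrix of order $s$ realizes every labeling with margin $1/\sqrt s$ (see also [3]), and they bound the size of majority votes from below by counting labelings. Such counting is classical for threshold functions [12]. Our protection lemma is the standard reading of lifted variables as moments (see [2]). For independent coordinates, it produces the certificates used in [4] and in [9, Lemma 12].

**Techniques.** Let $H$ be a Hadamard matrix of order $s\approx k^2$. Each of the $2^s$ sign vectors equals $H\mathbf w$ for a real $\mathbf w$ with $\|\mathbf w\|_1\le\sqrt s$. Integer vectors of norm much less than $s$ are too few to produce all these sign patterns. This known argument gives a gap of $k$ versus $k^2$.

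To gain the factor $\log m$, we take about $\log m$ sign vectors at once. We require their combined vote to stay positive when any third of them is negated. Listing all subsets of a given size as constraints is familiar from gap examples for set cover. What we add is its combination with the Hadamard argument. A fractional solution can average over the sign vectors, so its cost only triples. An integer solution must get two thirds of all the signs right, so by counting its cost grows by the logarithmic factor.

## 2 Preliminaries

We write $\mathbb Z^+=\{0,1,\dots\}$, $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The least value of $\|\mathbf x\|_1$ subject to $A\mathbf x\ge\mathbf 1$ is denoted by $\mathrm{opt}(A)$ when $\mathbf x\in(\mathbb Z^+)^n$, and by $\mathrm{opt}_L(A)$ when $\mathbf x$ is real and nonnegative. Repeating rows or columns of $A$ changes neither value.

For each $s\in\{1,2,4,\dots\}$ there is a *Hadamard matrix* $H\in\{-1,1\}^{s\times s}$, meaning that $HH^T=sI$. A Kronecker power of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ will do.

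## 3 An integrality gap for linear programming

**Theorem 1** *For every real $k\ge3$ and integer $m\ge k^2$, there are $n\le k^2\ln m$ and $A\in\{-1,1\}^{m\times n}$ with*
$$\mathrm{opt}_L(A)\le k\qquad\text{and}\qquad \mathrm{opt}(A)\ge\frac{k^2\ln(9m/k^2)}{5000}.$$
*In particular, if $m\ge k^3$, then $\mathrm{opt}(A)\ge (k^2\ln m)/15000$.*

### 3.1 Setup

Fix an $s\times s$ Hadamard matrix $H$ and an integer $u\ge1$, and put $N=3su$. For $T\subseteq[3u]$, let $\varepsilon_T(t)$ be $-1$ if $t\in T$ and $1$ otherwise.

Each of the $2^N$ matrices $Y\in\{-1,1\}^{s\times3u}$ defines an instance $A_Y$:

- its rows are the pairs $(i,T)$ with $i\in[s]$, $T\subseteq[3u]$ and $|T|=u$;
- its $2N$ columns are the triples $(j,t,\sigma)\in[s]\times[3u]\times\{-1,1\}$;
- the entry in row $(i,T)$ and column $(j,t,\sigma)$ is $\sigma\,\varepsilon_T(t)\,Y_{it}H_{ij}$.

Given $\mathbf x\in\mathbb R^{2N}$, define $s\times3u$ matrices $X$ and $Z$ by $X_{jt}=x_{j,t,1}-x_{j,t,-1}$ and $Z=HX$. These depend only on $\mathbf x$, not on $Y$. The system $A_Y\mathbf x\ge\mathbf 1$ says that
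$$\sum_{t=1}^{3u}\varepsilon_T(t)\,Y_{it}Z_{it}\ \ge\ 1\qquad\text{for every row }(i,T).\tag{1}$$

### 3.2 A solution nearly determines its instance

Let $\mathrm{sign}(Z)$ be the matrix of signs of the entries of $Z$, where $\mathrm{sign}(0)=1$.

**Lemma 2** *If $A_Y\mathbf x\ge\mathbf 1$, then $Y$ and $\mathrm{sign}(Z)$ differ in fewer than $N/3$ positions.*

**Proof:** Otherwise they differ in at least $u$ positions of some row $i$. So there is a set $D\subseteq[3u]$ of size $u$ with $Y_{it}Z_{it}\le0$ for all $t\in D$. Split the other $2u$ indices into sets $T$ and $T'$ of size $u$. Then $\varepsilon_T+\varepsilon_{T'}$ is $2$ on $D$ and $0$ elsewhere. Adding the constraints (1) for $(i,T)$ and $(i,T')$ gives $2\sum_{t\in D}Y_{it}Z_{it}\ge2$, a contradiction. ∎

### 3.3 Analyzing $\mathrm{opt}_L$ and $\mathrm{opt}$

**Lemma 3** *Every $Y$ has $\mathrm{opt}_L(A_Y)\le3\sqrt s$, and some $Y$ has $\mathrm{opt}(A_Y)>N/200$.*

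**Proof:** For the first claim, take $X=H^TY/(su)$ and $x_{j,t,\sigma}=\max\{\sigma X_{jt},0\}$. Then $Z=Y/u$, so each left side in (1) equals $(2u-u)/u=1$. Each of the $3u$ columns of $X$ has Euclidean norm $1/u$, and hence $\ell_1$ norm at most $\sqrt s/u$. Thus $\|\mathbf x\|_1\le3\sqrt s$.

For the second claim, suppose that every $A_Y$ has an integer solution $\mathbf x$ with $\|\mathbf x\|_1\le N/200$. We can recover $Y$ from $\mathbf x$ and the set $F$ of positions where $Y$ and $\mathrm{sign}(Z)$ differ. By Lemma 2, there are therefore at least $2^N$ pairs $(\mathbf x,F)$ with $\|\mathbf x\|_1\le N/200$ and $|F|\le N/3$. Each contributes at least $1$ to
$$\sum_{\mathbf x\in(\mathbb Z^+)^{2N}}\ \sum_{F\subseteq[s]\times[3u]}100^{N/200-\|\mathbf x\|_1}\,2^{N/3-|F|}
=\left(100^{1/200}\cdot\Big(\frac{100}{99}\Big)^{2}\cdot2^{1/3}\cdot\frac32\right)^{N}.$$
The right side is less than $(1.024\cdot1.021\cdot1.26\cdot1.5)^N<1.98^N$, a contradiction. ∎

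**Proof (of Theorem 1):** Let $s$ be the power of two with $k^2/18<s\le k^2/9$, and let $u=\lfloor\log_8(9m/k^2)\rfloor\ge1$. Take $Y$ as in the second claim of Lemma 3. The matrix $A_Y$ has $6su\le k^2\ln m$ columns and at most $s8^u\le m$ rows. Repeat a row to obtain a matrix $A$ with exactly $m$ rows. Then $\mathrm{opt}_L(A)\le3\sqrt s\le k$. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$\mathrm{opt}(A)>\frac{3su}{200}\ge\frac3{200}\cdot\frac{k^2}{18}\cdot\frac{\ln(9m/k^2)}{2\ln8}\ge\frac{k^2\ln(9m/k^2)}{5000}.$$
Finally, $m\ge k^3$ implies $m/k^2\ge m^{1/3}$. ∎

## 4 A 0/1 integer programming formulation

The hierarchies act on 0/1 programs, so the integers $x_j$ have to be encoded. We use the class of encodings from [9, Section 4]. Fix $q\ge1$ and $\boldsymbol\beta\in\mathbb N^q$ with $\beta_1=1$, and substitute $\mathbf x=U\boldsymbol\beta$ with $U\in\{0,1\}^{n\times q}$. Unary and binary notation are special cases. The relaxed feasible region is
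$$P=\{U\in[0,1]^{n\times q}: AU\boldsymbol\beta\ge\mathbf 1\},$$
and the *cost* of $U$ is $\|U\boldsymbol\beta\|_1$.

## 5 Gaps for Lovász-Schrijver and Sherali-Adams relaxations

### 5.1 Definition of the relaxations and statement of gap theorem

Regard $P$ as a subset of $[0,1]^d$, where $d=nq$.

For a convex set $C\subseteq[0,1]^d$, its *cone* is $\{(\lambda,\lambda\mathbf z):\lambda\ge0,\ \mathbf z\in C\}$. A point $\mathbf z$ belongs to $N_+(C)$ if there is a symmetric positive semidefinite matrix $M$, indexed by $\{0,\dots,d\}$, such that

- $M\mathbf e_0=\mathrm{diag}(M)=(1,\mathbf z)$, and
- $M\mathbf e_i$ and $M(\mathbf e_0-\mathbf e_i)$ lie in the cone of $C$ for each $i\in[d]$.

The level-$r$ LS relaxation $N_+^r(P)$ results from applying $N_+$ to $P$ a total of $r$ times.

For SA, take each inequality $\mathbf c\cdot\mathbf z\ge b$ defining $P$, including the bounds $0\le z_i\le1$. For all disjoint $I,J\subseteq[d]$ with $|I|+|J|\le r$, form
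$$(\mathbf c\cdot\mathbf z-b)\prod_{i\in I}z_i\prod_{j\in J}(1-z_j)\ge0.\tag{2}$$
Expand, reduce using $z_i^2=z_i$, and substitute a variable $y_S$ for each monomial $\prod_{i\in S}z_i$, with $y_\emptyset=1$. Then $\mathrm{SA}^r(P)$ consists of the vectors $(y_{\{1\}},\dots,y_{\{d\}})$ arising from solutions of this linear system.

Let $\mathrm{opt}_{LS,r,\boldsymbol\beta}(A)$ and $\mathrm{opt}_{SA,r,\boldsymbol\beta}(A)$ be the least costs in $N_+^r(P)$ and $\mathrm{SA}^r(P)$.

**Theorem 4** *For all integers $r\ge0$, $k\ge3(r+1)$ and $m\ge(k/(r+1))^3$, there are $n\le k^3\ln m$ and $A\in\{-1,1\}^{m\times n}$ such that, for every $q$ and every encoding $\boldsymbol\beta$,*
$$\mathrm{opt}_{LS,r,\boldsymbol\beta}(A)\le k,\qquad\mathrm{opt}_{SA,r,\boldsymbol\beta}(A)\le k,\qquad\mathrm{opt}(A)\ge\frac1{15000}\Big(\frac k{r+1}\Big)^2\ln m.$$

This contains Theorems 5 and 11 of [9]. Those assume $k>\max\{k_0,5(r+1)\}$ and $m\ge k^3/(r+1)^2$, and allow the constants to depend on $r$.

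### 5.2 A protection lemma

An *$r$-subcube* is a subset of $\{0,1\}^d$ obtained by fixing at most $r$ coordinates. Call a random vector $\xi\in\{0,1\}^d$ *$r$-safe* if $\mathbf E(\xi\mid\xi\in G)\in P$ for every $r$-subcube $G$ of positive probability. The values taken by $\xi$ need not lie in $P$.

**Lemma 5** *If $\xi$ is $r$-safe, then $\mathbf E(\xi)$ belongs to both $\mathrm{SA}^r(P)$ and $N_+^r(P)$.*

**Proof:** For SA, set $y_S=\mathbf E(\prod_{i\in S}\xi_i)$. As $\xi_i^2=\xi_i$, the linearized left side of (2) equals $\mathbf E\big((\mathbf c\cdot\xi-b)\,1_{\xi\in G}\big)$, where $G$ fixes the coordinates in $I$ to $1$ and those in $J$ to $0$. This is nonnegative because $\xi$ is $r$-safe.

For LS, use induction on $r$. The case $r=0$ is the definition. For $r\ge1$, let $M=\mathbf E\big((1,\xi)(1,\xi)^T\big)$. This matrix is positive semidefinite, and $M\mathbf e_0=\mathrm{diag}(M)=(1,\mathbf E(\xi))$. The vectors $M\mathbf e_i$ and $M(\mathbf e_0-\mathbf e_i)$ equal
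$$\mathbf{Pr}(\xi_i=a)\cdot\big(1,\mathbf E(\xi\mid\xi_i=a)\big)$$
for $a=1$ and $a=0$ respectively, read as $\mathbf 0$ when the probability vanishes. When it is positive, $\xi$ conditioned on $\xi_i=a$ is $(r-1)$-safe. By induction, both vectors lie in the cone of $N_+^{r-1}(P)$. ∎

### 5.3 Putting it together

**Proof (of Theorem 4):** Apply Theorem 1 with $k/(r+1)$ in place of $k$. It gives a matrix $B$ and a vector $\mathbf x\ge\mathbf 0$ with $B\mathbf x\ge\mathbf 1$ and $\|\mathbf x\|_1\le k/(r+1)$. Let $A$ consist of $k$ copies of $B$ side by side. The bounds on $n$ and on $\mathrm{opt}(A)=\mathrm{opt}(B)$ follow from Theorem 1.

Let $\mathbf v$ consist of $k$ copies of $(r+1)\mathbf x/k$, so that
$$\mathbf v\in[0,1]^n,\qquad\|\mathbf v\|_1\le k,\qquad A\mathbf v\ge(r+1)\mathbf 1.$$
Let $\xi\in\{0,1\}^{n\times q}$ have independent entries with means $v_1,\dots,v_n$ in its first column, and zeros elsewhere. Then $\mathbf E(\xi)\boldsymbol\beta=\mathbf v$, so $\mathbf E(\xi)$ costs at most $k$.

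Condition on an $r$-subcube of positive probability. The other columns remain zero. By independence, the mean of the first column is $\mathbf v$ with at most $r$ entries replaced by $0$ or $1$. Each replacement lowers each entry of $A\mathbf v$ by at most $1$. Hence $\xi$ is $r$-safe, and Lemma 5 finishes the proof. ∎

## 6 A gap that does not shrink with the level

If $n$ may grow with $r$, then the factor $(r+1)^2$ can be removed. The same argument dispenses with the convention $\beta_1=1$. The idea is to put most of the probability on the origin, as in gap examples for minimum knapsack [8].

**Theorem 6** *For every integer $r\ge0$, real $k\ge6$ and integer $m\ge k^2/4$, there are $n\le2(r+1)^2k^3\ln m$ and $A\in\{-1,1\}^{m\times n}$ such that, for all $q\ge1$ and all $\boldsymbol\beta\in\mathbb N^q$,*
$$\mathrm{opt}_{LS,r,\boldsymbol\beta}(A)\le k,\qquad\mathrm{opt}_{SA,r,\boldsymbol\beta}(A)\le k,\qquad\mathrm{opt}(A)\ge\frac{k^2\ln(36m/k^2)}{20000}.$$

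**Proof:** Take $B$ and $\mathbf x$ from Theorem 1, applied with $k/2$. Put $R=3(r+1)$ and $L=\lceil6(r+1)^2k\rceil$. Let $A$ consist of $L$ copies of $B$, which gives the bounds on $n$ and $\mathrm{opt}(A)$. Let $\mathbf v$ consist of $L$ copies of $R\mathbf x/L$. Then
$$0\le v_j\le\frac1{4(r+1)},\qquad\|\mathbf v\|_1\le\frac{Rk}2,\qquad A\mathbf v\ge R\mathbf 1.$$
Define $\xi$ from $\mathbf v$ as in Section 5.3. Let $\theta\in\{0,1\}$ be independent of $\xi$, with mean $p=2/(\beta_1R)$. The cost of $\mathbf E(\theta\xi)$ is $p\beta_1\|\mathbf v\|_1\le k$. By Lemma 5, it remains to show that $\theta\xi$ is $r$-safe.

Let $G$ be an $r$-subcube with $\mathbf{Pr}(\theta\xi\in G)>0$, and set
$$\rho=\frac{p\,\mathbf{Pr}(\xi\in G)}{\mathbf{Pr}(\theta\xi\in G)}.$$
If $\mathbf 0\notin G$, then $\rho=1$. If $\mathbf 0\in G$, then $G$ only requires at most $r$ entries to vanish, so $\mathbf{Pr}(\xi\in G)\ge3/4$. In both cases $\rho\ge3p/4$. Since $\mathbf E(\theta\xi\mid\theta\xi\in G)=\rho\,\mathbf E(\xi\mid\xi\in G)$, the argument of Section 5.3 shows that every entry of $A\,\mathbf E(\theta\xi\mid\theta\xi\in G)\,\boldsymbol\beta$ is at least
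$$\rho\,\beta_1(R-r)\ \ge\ \frac{3p}4\cdot\beta_1\cdot\frac{2R}3\ =\ 1.$$
So $\theta\xi$ is $r$-safe. ∎

In particular, Theorem 4 holds for every $\boldsymbol\beta\in\mathbb N^q$, with $n\le8k^3\ln m$. For $r\ge1$, apply Theorem 6 with $2k/(r+1)$ in place of $k$. For $r=0$, divide the fractional solution of Section 5.3 by $\beta_1$.
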